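# MINIMAX ESTIMATION OF THE MAXIMUM MEAN DISCREPANCY OVER ALL KERNELS WITH A UNIMODAL SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the maximum mean discrepancy (MMD) when the kernel is learned from the data under only a shape constraint on its spectral density. For arbitrary distributions on $\mathbb R^d$, the $U$-statistic estimate has error $O(\sqrt{d/n})$ simultaneously for all normalized shift invariant kernels whose spectral density has convex level sets. If the level sets are only star-shaped, the rate is $\sqrt{d\log(d+1)/n}$. Both rates are minimax optimal. We also find the optimal dependence on the confidence level, the number of base kernels and the total variation radius, up to universal constants. This extends the consistency and minimax theorem of Badiei Khuzani, Ren, Vasudevan and Xing from one fixed kernel to infinite-dimensional kernel classes. Earlier distribution-free bounds were of order $d/\sqrt n$ even for the subfamily of anisotropic Gaussian kernels. The main tool is a stationary motion inside an arbitrary symmetric convex body, whose speed and acceleration obey dimension-free bounds in every direction.

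## 1. Introduction

KERNEL METHODS compare data points through a positive definite function, and what they can detect depends on which function is used. A natural way to choose it is to estimate, for each candidate kernel, the MMD between the two class-conditional distributions, and to favor kernels with a large value.

Badiei Khuzani, Ren, Vasudevan and Xing [1] proposed such a procedure. Their main theorem [1, Theorem 5.1] concerns a single kernel and pairs of distributions within total variation distance $\alpha$. It states an error bound of order $\sqrt{\log n/n}$ for a $U$-statistic estimate, a lower bound of order $1/\sqrt{(d+1)n}$ for the Gaussian kernel, and a limit law. Such a guarantee does not cover a kernel whose metric or spectrum has been fitted to the same sample.

In this paper, we prove matching upper and lower bounds that hold simultaneously over nonparametric kernel classes. The central estimate has a simple form. Let $\varphi$ be the characteristic function of any distribution on $\mathbb R^d$, and let $\hat\varphi_n$ be its empirical version. Then

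$$
\mathbb E\,\sup_K\frac1{|K|}\int_K|\hat\varphi_n(\omega)-\varphi(\omega)|^2\,d\omega\le\frac{Cd}{n},\tag{1.1}
$$

where $K$ ranges over all origin-symmetric convex bodies, of every size and shape. For star-shaped sets, the sharp numerator has order $d\log(d+1)$. Some restriction on the spectrum is needed, since $\sup_\omega|\hat\varphi_n-\varphi|$ need not tend to zero [2].

**1.1. Prior Works on MMD Estimation and Kernel Learning.** For a fixed kernel the rate $n^{-1/2}$ is known. Gretton, et al. [3] proved the upper bound. Tolstikhin, et al. [4] proved the lower bound for radial kernels, and Cribeiro-Ramallo, et al. [5] recently extended it to general topological spaces.

The closest works are those of Sriperumbudur, et al. [6], Sriperumbudur [7], and Ying and Campbell [8]. They reduce uniform bounds over a kernel class to a Rademacher chaos, as we do, and control the chaos by the pseudo-dimension or entropy of the class. For Gaussian kernels with arbitrary covariance, the pseudo-dimension bound $d(d+1)/2$ of Srebro and Ben-David [9] then gives an error of order $d/\sqrt n$. This is the best distribution-free bound we know of in the literature for that family. Parameter counting gives no bound for our classes, whose generators form an infinite-dimensional family when $d\ge2$.

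Cortes, et al. [10] obtained the $\sqrt{\log m}$ cost of mixing $m$ fixed kernels. Ni and Huo [11] bound kernel statistics uniformly over transformations of the data, in terms of the Gaussian complexity of the transformations. Follain and Bach [12] study learned mixtures of Brownian kernels on one-dimensional projections, with bounds that depend on moments of the data.

Our proof relies on the moment map of a convex body [13] and on estimates of Klartag [14] and of Klartag and Kolesnikov [15]. Fathi [16] used the Hessian of this map as a Stein kernel. We use it as the metric in the Riemannian Hamiltonian dynamics of Girolami and Calderhead [17], which yields a substitute for the Gaussian rotation of Maurey and Pisier [18]. The lower bounds use the standard second moment method. The first of our two constructions is the spiked covariance model; see [19], and [20] for a related use in estimating distances.

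Section 2 fixes notation, and Section 3 defines the kernel classes. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Preliminaries

**Notation and Definitions.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $|K|$ for volume, $\|\cdot\|_F$ for the Frobenius norm, $[m]=\{1,\dots,m\}$, and $\log_+=\max\{\log,0\}$. The variables $\varepsilon_i$ are independent uniform signs. As in [1], $\mathcal P_\alpha$ is the set of pairs $(P,Q)$ of distributions on the sample space $\mathcal X$ with $D_{\rm TV}(P,Q)\le\alpha$.

**Definition 2.1.** (Maximum Mean Discrepancy [3]) For a bounded kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, let

$$
D_k[P,Q]=\Big\|\int k(\cdot,x)\,d(P-Q)(x)\Big\|_{\mathcal H_k}.
$$

We observe independent samples $X_1,\dots,X_{n_+}\sim P$ and $Y_1,\dots,Y_{n_-}\sim Q$, with $n=\min\{n_+,n_-\}\ge2$. The estimate of [1], with negative values replaced by zero, is $\hat D_k=\sqrt{\max\{U_k,0\}}$, where

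$$
U_k=\frac{\sum_{i\ne j}k(X_i,X_j)}{n_+(n_+-1)}+\frac{\sum_{i\ne j}k(Y_i,Y_j)}{n_-(n_--1)}-\frac{2\sum_{i,j}k(X_i,Y_j)}{n_+n_-}.
$$

## 3. Data-Dependent Kernel Selection under a Spectral Shape Constraint

For a compact set $K=-K\subset\mathbb R^d$ of positive volume, put

$$
\kappa_K(z)=\frac1{|K|}\int_K\cos\langle\omega,z\rangle\,d\omega .
$$

**Definition 3.1.** (Kernels with a Unimodal Spectrum) The class $\mathcal C_d$ is the closed convex hull, under locally uniform convergence, of the functions $\kappa_K$ with $K$ convex. The class $\mathcal S_d\supset\mathcal C_d$ is defined in the same way with $K$ star-shaped about the origin. For $d=0$, both classes consist of the constant $1$.

These correspond to two classical notions of multivariate unimodality [21]. By the layer-cake formula, $\mathcal C_d$ contains the Fourier transform of every even probability density with convex superlevel sets. It is closed under mixtures. It is also closed under products, because convolution preserves log-concavity. Some examples in $\mathcal C_d$ are:

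- Gaussian, Matérn and rational quadratic kernels with any positive semi-definite Mahalanobis matrix.
- Laplacian kernels $\exp(-\|Bz\|_1)$, where $B$ has any number of rows.
- Products of sinc kernels, and all kernels with a symmetric log-concave spectral measure.

Let $\mathcal G$ be $\mathcal C_d$ or $\mathcal S_d$. Given base kernels $k_1,\dots,k_m$ on $\mathcal X$ and maps $\Phi_1,\dots,\Phi_m:\mathcal X\to\mathbb R^d$, we allow the learned kernel to be any element of

$$
\mathcal K=\operatorname{conv}\Big\{k_\ell(x,y)\,\kappa\big(\Phi_\ell(x)-\Phi_\ell(y)\big):\ \ell\in[m],\ \kappa\in\mathcal G\Big\}.\tag{3.1}
$$

For $d=0$ this is the mixture class of [1], and for $d=0$, $m=1$ it is the single kernel of their Theorem 5.1. For $m=1$, $k_1\equiv1$ and $\Phi_1$ the identity, it is the whole class $\mathcal G$.

## 4. Theoretical Results: Uniform Consistency, Minimax Rate, and Generalization Bounds

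**4.1. Technical Assumptions.** We make two assumptions, neither of which restricts $P$ or $Q$.

(A.1) The base kernels are measurable and positive definite, have separable RKHSs, and satisfy $k_\ell(x,x)\le M$.

(A.2) The maps $\Phi_\ell$ are measurable. They and the base kernels are fixed before the data are drawn.

Throughout, set

$$
\Lambda=d\quad\text{if }\mathcal G=\mathcal C_d,\qquad\qquad \Lambda=d\log(d+1)\quad\text{if }\mathcal G=\mathcal S_d .
$$

**4.2. Uniform Consistency and Minimax Lower Bound.**

**Theorem 4.1.** (Minimax Rate over Learned Kernels) *Assume (A.1) and (A.2). Let $0<\alpha\le1$, $0<\rho\le1/5$, and*

$$
r=\sqrt{\frac{\Lambda+\log(m/\rho)}{n}} .
$$

- *For all $P,Q$, with probability at least $1-\rho$,*
$$
\sup_{k\in\mathcal K}\big|\hat D_k-D_k[P,Q]\big|\le C\sqrt M\,r.\tag{4.1}
$$
*If $(P,Q)\in\mathcal P_\alpha$, then on the same event all the estimates $\min\{\hat D_k,2\alpha\sqrt M\}$ have error at most $C\sqrt M\min\{\alpha,r\}$.*

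- *Let $d\ge1$, $\mathcal X=(\mathbb R^d)^m$ and $k_\ell\equiv M$, and let $\Phi_\ell$ select the $\ell$-th block. Then every real-valued estimator $\tilde D$ satisfies*
$$
\sup_{(P,Q)\in\mathcal P_\alpha}\mathbb P\Big(\big|\tilde D-\sup_{k\in\mathcal K}D_k[P,Q]\big|\ge c\sqrt M\min\{\alpha,r\}\Big)>\rho.\tag{4.2}
$$

*Proof.* See Section A.1. □

The lower bound concerns one number, the largest MMD in the class, so it also applies to simultaneous estimation. In the setting of (4.2), both problems therefore have minimax error of order $\sqrt M\min\{\alpha,r\}$, for all values of $n_\pm,d,m,\alpha,\rho$ in the stated ranges. The case $d=0$, $m=1$ of (4.1) is the known fixed-kernel bound [3]. No result of [1] is used in the proof.

The next corollary makes [1, Corollary 5.1.1] quantitative and allows the mixed kernels themselves to be learned.

**Corollary 4.1.1.** *Select finitely many kernels from $\mathcal K$ in any data-dependent way. Let $D_i$ and $\hat D_i$ be their true and estimated MMDs, and suppose the average $\bar D$ of the $D_i$ is positive. Let $w$ and $\hat w$ be the probability vectors proportional to $(D_i)$ and $(\hat D_i)$, with $\hat w$ arbitrary if all $\hat D_i$ vanish. On the event (4.1),*

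$$
\|\hat w-w\|_1\le C\sqrt M\,r/\bar D .
$$

*Proof.* The triangle inequality gives $\|\hat w-w\|_1\le2\sum_i|\hat D_i-D_i|/\sum_iD_i$. □

**4.3. Generalization Bounds.** Let $\mathcal F(R)$ be the union over $k\in\mathcal K$ of the balls of radius $R$ in $\mathcal H_k$.

**Proposition 4.2.** (Rademacher Complexity) *Under (A.1) and (A.2), for all $x_1,\dots,x_n\in\mathcal X$,*

$$
\mathbb E_\varepsilon\sup_{f\in\mathcal F(R)}\frac1n\sum_{i=1}^n\varepsilon_if(x_i)\le CR\sqrt{\frac{M(\Lambda+\log 2m)}{n}} .\tag{4.3}
$$

*Proof.* See Section A.2. □

By the risk bounds of Bartlett and Mendelson [22], (4.3) also controls the generalization gap for bounded Lipschitz losses when the predictor and the kernel are trained together.

For $\mathcal C_d$, the proposition rests on writing each $\kappa_K$ as an average of functions of five linear projections, in which the rapidly oscillating terms are small. Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. For $y\in\mathbb R^5$ and integers $0\le j\le l$, define

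$$
\Theta(y)=\cos y_2-\cos y_3+\int_0^1\cos(y_4+sy_5)\,ds,
$$

$$
\Psi_{j,l}(y)=\mathbb 1\{|y_1|\in I_j\}\,\mathbb 1\{\|y\|_\infty\in I_l\}\,\Theta(y).
$$

**Lemma 4.3.** (Representation by Five Projections) *For every origin-symmetric convex body $K\subset\mathbb R^d$, there are random $5\times d$ matrices $W_0,W_1,\dots$ such that, for all $z\in\mathbb R^d$,*

$$
\kappa_K(z)=\sum_{0\le j\le l}\mathbb E\,\Psi_{j,l}(W_jz),\qquad \mathbb E\big[\Psi_{j,l}(W_jz)^2\big]\le C\,2^{-l/4}.\tag{4.4}
$$

*Proof.* See Section A.3. □

The matrices come from the following geometric result.

**Proposition 4.4.** (Stationary Motion in a Convex Body) *Let $K\subset\mathbb R^d$ be an origin-symmetric convex body, and let $\sigma(z)^2=|K|^{-1}\int_K\langle\omega,z\rangle^2d\omega$. There are a continuous process $(\omega_t)_{0\le t\le1}$ and a random vector $V$, on one probability space, such that each $\omega_t$ is uniform on $K$ and, for every $z\ne0$:*

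(i) *$\mathbb E\langle V,z\rangle^2=\sigma(z)^2$, and $\langle V,z\rangle$ has a density bounded by $C/\sigma(z)$.*

(ii) *$\mathbb E|\langle\omega_t-\omega_0-tV,z\rangle|\le t^2\sigma(z)$ for $0\le t\le1$.*

*Proof.* See Appendix B. □

For a Gaussian law, the rotation $G\cos t+G'\sin t$ has the analogous properties. Proposition 4.4 supplies such a motion for every symmetric convex body, with no loss in the dimension.

## 5. Discussion and Concluding Remarks

Learning an arbitrary spectral density with convex level sets has the same worst-case statistical cost as learning a single direction in $\mathbb R^d$. Indeed, the lower bound for $\mathcal C_d$ uses only Gaussian kernels of rank one. Weakening convexity to star-shapedness multiplies the dimension term by a factor of order $\log d$.

We have not optimized the constants, and we do not address the computation of a kernel that maximizes $\hat D_k$. We also do not extend the fixed-kernel limit law in [1, Theorem 5.1], which is attributed there to [3].

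## Appendix A.

### A.1. Proof of Theorem 4.1.

**A.1.1. The Upper Bound.** The class $\mathcal G$ is separable under locally uniform convergence. By dominated convergence, the suprema below may be taken over a countable subclass, so they are measurable.

Let $\hat P,\hat Q$ be the empirical measures, and put $\Delta_P=\sup_{k\in\mathcal K}D_k[\hat P,P]$. This is the supremum of the empirical process over $\mathcal F(1)$. Symmetrization and Proposition 4.2 give

$$
\mathbb E\Delta_P\le C\sqrt{M(\Lambda+\log2m)/n_+}.
$$

Changing one observation changes $\Delta_P$ by at most $2\sqrt M/n_+$. By McDiarmid's inequality, with probability at least $1-\rho/2$,

$$
\Delta_P\le\mathbb E\Delta_P+\sqrt{2M\log(2/\rho)/n_+}\le C\sqrt M\,r .
$$

Integrating this tail bound proves (1.1). The same bound holds for $\Delta_Q$, and the triangle inequality gives $|D_k[\hat P,\hat Q]-D_k[P,Q]|\le\Delta_P+\Delta_Q$ for every $k$.

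Direct expansion shows that

$$
D_k[\hat P,\hat Q]^2-U_k=\frac{s_+}{n_+-1}+\frac{s_-}{n_--1},
$$

where $s_+=n_+^{-1}\sum_ik(X_i,X_i)-n_+^{-2}\sum_{i,j}k(X_i,X_j)\in[0,M]$, and $s_-$ is defined likewise. Hence $|\hat D_k-D_k[\hat P,\hat Q]|\le2\sqrt{M/n}$, which proves (4.1).

On $\mathcal P_\alpha$ we have $0\le D_k[P,Q]\le2\alpha\sqrt M$. Truncation at this level therefore cannot increase the error, and it leaves an error of at most $2\alpha\sqrt M$.

**A.1.2. The Lower Bound.** By symmetry, assume $n_+=n$. Suppose a finite family $(P_\theta,Q)\in\mathcal P_\alpha$ satisfies $\sup_kD_k[P_\theta,Q]\ge2s$ for every $\theta$. Let $\mathcal L$ be the average of the likelihood ratios $dP_\theta^{\otimes n}/dQ^{\otimes n}$. We claim that if

$$
\rho\,\mathbb E_Q\mathcal L^2<16/25,\tag{A.1}
$$

then every estimator errs by at least $s$ with probability greater than $\rho$, under $(Q,Q)$ or under some $(P_\theta,Q)$.

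Otherwise the event $\{\tilde D\ge s\}$ has probability at most $\rho$ under $(Q,Q)$, and at least $4/5$ under every alternative. Cauchy–Schwarz then gives $(4/5)^2\le\rho\,\mathbb E_Q\mathcal L^2$, contradicting (A.1).

*The term $d+\log(m/\rho)$.* Set

$$
\beta=\min\bigg\{\alpha,\ \frac12,\ \sqrt{\frac{d/4+\log(m/(4\rho))}{n}}\bigg\}\ \ge\ c\min\bigg\{\alpha,\sqrt{\frac{d+\log(m/\rho)}n}\bigg\}.
$$

Let $Q$ be standard Gaussian on $\mathbb R^{md}$. Let $\theta$ range over the unit vectors that are supported on one block and have entries $\pm d^{-1/2}$ there. Put $P_\theta=N(0,I+\beta\theta\theta^T)$. The Kullback–Leibler divergence of $P_\theta$ from $Q$ is at most $\beta^2/4$, so $(P_\theta,Q)\in\mathcal P_\alpha$ by Pinsker's inequality.

The kernel $k(x,y)=M\exp(-\langle\theta,x-y\rangle^2/2)$ belongs to $\mathcal K$. With $\xi\sim N(0,1)$,

$$
D_k[P_\theta,Q]^2=M\,\mathbb E\big(e^{-\xi^2/2}-e^{-(1+\beta)\xi^2/2}\big)^2\ge\frac{M\beta^2}4\,\mathbb E\big[\xi^4e^{-3\xi^2/2}\big]=\frac{3M\beta^2}{128}.
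$$

For independent uniform $\theta,\theta'$, Gaussian integration gives

$$
\mathbb E_Q\mathcal L^2=\mathbb E\big(1-\beta^2\langle\theta,\theta'\rangle^2\big)^{-n/2}\le\mathbb E\exp\big(n\beta^2\langle\theta,\theta'\rangle^2\big).
$$

The inner product vanishes unless the two blocks coincide, which has probability $1/m$. In that case it is an average $S$ of $d$ independent signs, and

$$
\mathbb Ee^{dS^2/4}=\mathbb Ee^{\sqrt{d/2}\,\xi S}\le\mathbb Ee^{\xi^2/4}=\sqrt2 .
$$

Since $n\beta^2S^2\le dS^2/4+\log(m/(4\rho))$, we obtain $\rho\,\mathbb E_Q\mathcal L^2\le\rho+\sqrt2/4<16/25$. This proves (4.2) for $\mathcal C_d$, and the same lower bound holds for $\mathcal S_d$.

*The term $d\log(d+1)$ for $\mathcal S_d$.* It suffices to treat $d$ above a universal constant, since the preceding bound covers bounded $d$. Let $u\in[0,1]$ have density $d\,u^{d-1}$, and define

$$
s_d(y)=\mathbb E\cos(uy).\tag{A.2}
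$$

For every $w\neq0$, the function $z\mapsto s_d(\langle w,z\rangle)$ belongs to $\mathcal S_d$. It is the limit of $\kappa_K$ when $K$ is the intersection of the ball of radius $\|w\|$ with a shrinking double cone around $w$.

Put $b=\lfloor d/2\rfloor$, $J=\lfloor d/100\rfloor$ and $\beta=\min\{\alpha,\sqrt{b\log(2b)/n}\}$. We work in the first block and set the others to zero. Let $Q$ be the law of

$$
x=je_i+j'e_{b+i'},
$$

where $i,i'\in[b]$ and $j,j'\in\{0,\dots,2J\}$ are independent and uniform. For $\theta\in[J]^{2b}$, padded with a zero if $d$ is odd, define

$$
w_\theta=\frac{2\pi\theta}{2J+1},\qquad f_\theta(x)=\cos\langle w_\theta,x\rangle,\qquad dP_\theta=(1+\beta f_\theta)\,dQ .
$$

Neither $\theta_i$ nor $\theta_i+\theta_i'$ vanishes modulo $2J+1$ for $i\le 2b$. Orthogonality of characters therefore gives

$$
\mathbb E_Qf_\theta=0,\qquad \mathbb E_Qf_\theta f_{\theta'}=\frac{N_1N_2}{2b^2},
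$$

where $N_1$ and $N_2$ count the agreements of $\theta$ and $\theta'$ in the two halves of $[2b]$. In particular, $(P_\theta,Q)\in\mathcal P_\alpha$.

On the support of $Q$ we have $|\langle w_\theta,x\rangle|\le4\pi J$. Also $\mathbb E(1-u)=1/(d+1)$. For $k(x,y)=Ms_d(\langle w_\theta,x-y\rangle)$, it follows that

$$
\begin{aligned}
D_k[P_\theta,Q]&=\beta\sqrt M\Big(\mathbb E_u\big|\mathbb E_Qf_\theta(x)e^{\mathrm iu\langle w_\theta,x\rangle}\big|^2\Big)^{1/2}\\
&\ge\beta\sqrt M\;\mathbb E_u\mathbb E_Q\big[f_\theta(x)\cos(u\langle w_\theta,x\rangle)\big]\\
&\ge\beta\sqrt M\Big(\frac12-\frac{4\pi J}{d+1}\Big)\ge\frac{\beta\sqrt M}3 .
\end{aligned}
$$

For independent uniform $\theta,\theta'$, the sum $N=N_1+N_2$ is binomial with parameters $2b$ and $1/J$. Thus $\mathbb P(N=a)\le200^a/a!$ for $d\ge100$. Since $\mathbb E_Q\mathcal L^2=\mathbb E(1+\beta^2N_1N_2/(2b^2))^n$ and $N_1N_2\le N^2/4$,

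$$
\mathbb E_Q\mathcal L^2-1\le\sum_{a=1}^{2b}\frac{200^a}{a!}\bigg[\exp\Big(\frac{a^2}4\cdot\frac{\log 2b}{2b}\Big)-1\bigg].
$$

Each term tends to zero as $d\to\infty$. Because $(\log x)/x$ decreases for $x\ge3$, the terms are dominated by the summable sequence $e\,200^aa^{a/4}/a!$. Hence $\mathbb E_Q\mathcal L^2\le2$ once $d$ exceeds a universal constant, and (A.1) holds.

Taking the larger of the two lower bounds proves (4.2) for $\mathcal S_d$. □

### A.2. Proof of Proposition 4.2.

Fix vectors $z_{ij}\in\mathbb R^d$ and numbers $a_{ij}\in[-1,1]$ for $1\le i<j\le n$. For $h:\mathbb R^d\to\mathbb R$, define

$$
Z(h)=\frac1n\sum_{i<j}\varepsilon_i\varepsilon_ja_{ij}h(z_{ij}),\qquad\|h\|^2=\binom n2^{-1}\sum_{i<j}h(z_{ij})^2 .
$$

The main step is to show, for $d\ge1$, that

$$
\mathbb E\sup_{\kappa\in\mathcal G}|Z(\kappa)|\le C\Lambda.\tag{A.3}
$$

Since $Z$ is linear, it suffices to take the supremum over the generators $\kappa_K$. Let $N(\mathcal H,\delta)$ be the number of $\|\cdot\|$-balls of radius $\delta$ needed to cover a class $\mathcal H$. We begin with two standard tools.

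**Lemma A.1.** (Chaining for a Rademacher Chaos, cf. [8]) *Let $v\ge1$. Suppose $\|h\|\le\eta$ on $\mathcal H$, and $\log N(\mathcal H,\delta)\le v(1+\log_+(1/\delta))$ for all $\delta>0$. Then*

$$
\mathbb E\sup_{h\in\mathcal H}|Z(h)|\le Cv\eta\,(1+\log_+(1/\eta)).
$$

*Proof.* Bonami's inequality for polynomials of degree two [23, Chapter 9] gives $(\mathbb E|Z(h)|^p)^{1/p}\le(p-1)\|h\|$ for $p\ge2$. Take $p=2+\log N$. For any $N$ functions of norm at most $\delta$, the expected maximum of $|Z|$ is then at most $e(1+\log N)\delta$.

Starting from $0$, approximate each $h$ successively in covers of radius $2^{-s}\eta$, $s\ge1$. The increments at step $s$ have norm at most $3\cdot2^{-s}\eta$. The logarithm of their number is at most $2v(1+s+\log_+(1/\eta))$. Summing over $s$ proves the claim. □

The second tool is Haussler's bound [24]. A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L^1$ covering number at most $e(d+1)(2e/\delta)^d$ at radius $\delta\le1$, under every probability measure. For a fixed monotone $g:\mathbb R\to[0,1]$, the *ridge class* $\mathcal R_g=\{g(\langle w,\cdot\rangle):w\in\mathbb R^d\}$ has pseudo-dimension at most $d$. Squared $L^2$ distances in this class are at most $L^1$ distances, so

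$$
\log N(\mathcal R_g,\delta)\le Cd\,(1+\log_+(1/\delta)).\tag{A.4}
$$

*Convex level sets.* Let $\mathcal H_{j,l}=\{z\mapsto\Psi_{j,l}(Wz):W\in\mathbb R^{5\times d}\}$. The product of the two indicators in $\Psi_{j,l}$ is a fixed polynomial in at most 24 indicators of the form $\mathbb 1\{\pm y_i>a\}$. In the factor $\Theta$, each $y_i$ may be clipped to $[-2^l,2^l]$ without changing $\Psi_{j,l}$.

Thus every element of $\mathcal H_{j,l}$ is obtained by applying one $C2^l$-Lipschitz map to members of at most 29 fixed ridge classes. By (A.4),

$$
\log N(\mathcal H_{j,l},\delta)\le Cd\,(l+1)(1+\log_+(1/\delta)).
$$

Put $\eta_l=2^{-l/8}$ and define

$$
\Xi_{j,l}=\sum_{s\ge0}4^{1-s}\sup\big\{|Z(h)|:\ h\in\mathcal H_{j,l},\ \|h\|\le2^s\eta_l\big\},
$$

where an empty supremum is zero. Lemma A.1 gives $\mathbb E\,\Xi_{j,l}\le Cd(l+1)^2\eta_l$. By considering the least $s\ge0$ with $\|h\|\le2^s\eta_l$, we see that

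$$
|Z(h)|\le\big(1+\|h\|^2/\eta_l^2\big)\,\Xi_{j,l}\qquad\text{for all }h\in\mathcal H_{j,l}.\tag{A.5}
$$

Now fix the signs, and let $K$ be any symmetric convex body. By Lemma 4.3, the random functions $h_{j,l}=\Psi_{j,l}(W_j\,\cdot)$ satisfy $\mathbb E_W\|h_{j,l}\|^2\le C\eta_l^2$. Hence (4.4) and (A.5) yield

$$
|Z(\kappa_K)|\le\sum_{j\le l}\mathbb E_W|Z(h_{j,l})|\le C\sum_{j\le l}\Xi_{j,l}.
$$

The right side does not depend on $K$. Its expectation over the signs is at most $Cd\sum_l(l+1)^32^{-l/8}\le Cd$. This proves (A.3) for $\mathcal C_d$.

*Star-shaped level sets.* In polar coordinates, a uniform point of a star-shaped set has the form $uw$, where $u$ is as in (A.2) and $w$ is an independent random vector. Thus $\kappa_K$ is a mixture of the functions $s_d(\langle w,\cdot\rangle)$.

The function $s_d$ is 1-Lipschitz, and integration by parts gives $|s_d(y)|\le2d/|y|$. For $\delta\le1$, clipping its argument to $[-8d/\delta,8d/\delta]$ changes it by at most $\delta/2$. Apply (A.4) at radius $\delta^2/(32d)$ to the clipped argument, rescaled to $[0,1]$. This gives

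$$
\log N\big(\{s_d(\langle w,\cdot\rangle):w\in\mathbb R^d\},\delta\big)\le Cd\log(d+1)\,(1+\log_+(1/\delta)).
$$

Lemma A.1 with $\eta=1$ proves (A.3) for $\mathcal S_d$.

*Conclusion.* For $\ell\in[m]$, put

$$
T_\ell=\sup_{\kappa\in\mathcal G}\Big(\sum_{i,j}\varepsilon_i\varepsilon_jk_\ell(x_i,x_j)\,\kappa\big(\Phi_\ell(x_i)-\Phi_\ell(x_j)\big)\Big)^{1/2}.
$$

The quadratic form is linear in the kernel. By the reproducing property, the left side of (4.3) therefore equals $(R/n)\,\mathbb E\max_\ell T_\ell$.

Apply (A.3) with $a_{ij}=k_\ell(x_i,x_j)/M$ and $z_{ij}=\Phi_\ell(x_i)-\Phi_\ell(x_j)$. It gives $\mathbb ET_\ell^2\le nM(1+C\Lambda)$, which is also immediate when $d=0$. Changing one sign changes $T_\ell$ by at most $2\sqrt M$, so $T_\ell-\mathbb ET_\ell$ is sub-Gaussian with variance proxy $nM$. Consequently,

$$
\mathbb E\max_\ell T_\ell\le\sqrt{nM(1+C\Lambda)}+\sqrt{2nM\log m}.\qquad\square
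$$

### A.3. Proof of Lemma 4.3.

Take $(\omega_t)$ and $V$ from Proposition 4.4. Let $G$ be a centered Gaussian vector with $\mathbb E\langle G,z\rangle^2=\sigma(z)^2$, and let $\tau$ be uniform on $[0,1]$. Take $G$, $\tau$ and $((\omega_t),V)$ to be independent. Set $t_j=2^{-2j/3}$, and let the rows of $W_j$ be

$$
G,\qquad\omega_{\tau t_j},\qquad\omega_0+\tau t_jV,\qquad\omega_0,\qquad t_jV .
$$

Write $y=W_jz$. Averaging over $\tau$ shows that the last two terms of $\Theta(y)$ cancel in expectation. Since $\omega_{\tau t_j}$ is uniform on $K$, we get $\mathbb E\Theta(y)=\kappa_K(z)$. Moreover, $\Theta(y)$ is independent of $y_1$. Thus

$$
\sum_{l\ge j}\mathbb E\Psi_{j,l}(W_jz)=\mathbb P(|\langle G,z\rangle|\in I_j)\,\kappa_K(z).
$$

Summing over $j$ proves the identity in (4.4). The double series converges absolutely because $|\Theta|\le3$.

For the second claim, the case $z=0$ is trivial, so let $\sigma=\sigma(z)>0$. We use

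$$
(\cos y_2-\cos y_3)^2\le2|y_2-y_3|,\qquad \Big|\int_0^1\cos(y_4+sy_5)\,ds\Big|\le\min\{1,2/|y_5|\}.
$$

By Proposition 4.4, $\mathbb E|y_2-y_3|\le t_j^2\sigma$, and $y_5$ has a density bounded by $C/(t_j\sigma)$. Therefore

$$
\mathbb E\Theta(y)^2\le4t_j^2\sigma+\frac{C}{t_j\sigma}.\tag{A.6}
$$

The Gaussian density bound gives $\mathbb P(|y_1|\in I_j)\le2^j/\sigma$. For $j\ge1$, Markov's inequality also gives $\mathbb P(|y_1|\in I_j)\le2\sigma/2^j$. Multiply the first term of (A.6) by the first bound, and the second term by the second. This yields

$$
\mathbb E\Psi_{j,l}(y)^2\le C\big(2^jt_j^2+2^{-j}t_j^{-1}\big)\le C\,2^{-j/3}.\tag{A.7}
$$

For $j=0$, (A.7) follows from $|\Theta|\le3$.

If $l>j$ and $\Psi_{j,l}(y)\ne0$, then $|y_1|\le2^j$ and $\max_{i\ge2}|y_i|>2^{l-1}$. These events are independent, and $\sum_{i\ge2}\mathbb E|y_i|\le5\sigma$. Hence

$$
\mathbb E\Psi_{j,l}(y)^2\le9\cdot\frac{2^j}\sigma\cdot\frac{10\sigma}{2^l}=90\cdot2^{j-l}.\tag{A.8}
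$$

This bound is trivial for $l=j$. The geometric mean of (A.7) and (A.8), with weights $3/4$ and $1/4$, is $C2^{-l/4}$. □

## Appendix B.

### B.1. Proof of Proposition 4.4.

We use three published results.

**Theorem B.1.** (Moment Map of a Convex Body [13], [14]) *Let $K\subset\mathbb R^d$ be a convex body with barycenter $0$. There is a smooth convex function $\psi:\mathbb R^d\to\mathbb R$ with $\int e^{-\psi}=1$ such that $\nabla\psi$ is a diffeomorphism onto the interior of $K$ and*

$$
\det\nabla^2\psi=|K|\,e^{-\psi}.\tag{B.1}
$$

*Moreover, $\operatorname{Tr}\nabla^2\psi\le2\sup_{\omega\in K}\|\omega\|^2$ everywhere.*

**Theorem B.2.** (Multiplicative Concentration of the Hessian [15]) *Let $\psi$ be a smooth convex function on $\mathbb R^d$ with positive definite Hessian. Suppose $Y$ and $\nabla\psi(Y)$ both have log-concave densities. For $z\ne0$, put $\zeta=\log\langle\nabla^2\psi(Y)z,z\rangle$. Then every bounded smooth $g:\mathbb R\to\mathbb R$ satisfies*

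$$
\operatorname{Var}g(\zeta)\le4\,\mathbb E\big[g'(\zeta)^2\big].
$$

**Theorem B.3.** (Superposition Principle, stationary case of [25, Theorem 8.2.1]) *Let $\pi$ be a probability measure on $\mathbb R^N$, and let $\mathbf b\in L^2(\pi)$ be a Borel vector field. Suppose $\int\langle\mathbf b,\nabla F\rangle\,d\pi=0$ for all $F\in C_c^\infty(\mathbb R^N)$. Then there is a random absolutely continuous curve $(\gamma_t)_{0\le t\le1}$ with $\gamma_t\sim\pi$ for every $t$, and $\dot\gamma_t=\mathbf b(\gamma_t)$ for almost every $t$.*

Take $\psi$ from Theorem B.1, and put $\nu=e^{-\psi}dy$ and $H=\nabla^2\psi$. By (B.1), $H$ is positive definite, and $\nabla\psi$ carries $\nu$ to the uniform distribution on $K$. Fix $z\neq0$, write $\sigma=\sigma(z)$, and define

$$
q=\langle Hz,z\rangle,\qquad B=H^{-1/2}(\partial_zH)H^{-1/2}.
$$

Both $q$ and $\partial_z\psi$ are bounded, so integration by parts gives

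$$
\int q\,d\nu=\int(\partial_z\psi)^2\,d\nu=\sigma^2.\tag{B.2}
$$

*Step 1: Cutoff functions.* Following [14], define

$$
Lf=\operatorname{Tr}(H^{-1}\nabla^2f),\qquad\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle,\qquad\Gamma(f)=\Gamma(f,f).
$$

By (B.1), $e^{-\psi}H^{-1}$ is a constant multiple of the cofactor matrix of the Hessian $H$, whose rows are divergence-free. For smooth $f,g$ with $g$ compactly supported, it follows that

$$
\int g\,Lf\,d\nu=-\int\Gamma(f,g)\,d\nu.\tag{B.3}
$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_N=\chi(\psi/N)$. Since $\psi$ is convex and $e^{-\psi}$ is integrable, $\psi$ tends to infinity at infinity. So $\chi_N$ has compact support, and $\chi_N\to1$ pointwise.

Let $w_N(s)=N^{-2}\int_s^\infty\chi'(t/N)^2dt$. Then $0\le w_N\le C/N$, and $w_N(\psi)$ has compact support. Since $L\psi=d$, (B.3) gives

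$$
\int\Gamma(\chi_N)\,d\nu=-\int\Gamma(w_N(\psi),\psi)\,d\nu=d\int w_N(\psi)\,d\nu\longrightarrow0.\tag{B.4}
$$

*Step 2: Third derivatives.* Differentiate the logarithm of (B.1) once and twice in the direction $z$, as in [14]. This gives

$$
\operatorname{Tr}B=-\partial_z\psi,\qquad Lq=\|B\|_F^2-q.\tag{B.5}
$$

Also $\nabla q=(\partial_zH)z$, so

$$
\Gamma(q)=\|BH^{1/2}z\|^2\le\|B\|_F^2\,q.\tag{B.6}
$$

Put $A_N=\int\chi_N^2\|B\|_F^2\,d\nu<\infty$. By (B.2), (B.3), (B.5), (B.6) and Cauchy–Schwarz,

$$
A_N\le\sigma^2-2\int\chi_N\Gamma(\chi_N,q)\,d\nu\le\sigma^2+2\sqrt{A_N}\,\Big(\sup q\cdot\int\Gamma(\chi_N)\,d\nu\Big)^{1/2}.
$$

The last factor tends to zero by (B.4), so $\limsup_N A_N\le\sigma^2$. Fatou's lemma yields

$$
\int\|B\|_F^2\,d\nu\le\sigma^2.\tag{B.7}
$$

*Step 3: The velocity.* Let $Y\sim\nu$ and, conditionally on $Y$, let $V\sim N(0,H(Y))$. Then $\langle V,z\rangle$ is conditionally $N(0,q(Y))$. Its second moment is $\sigma^2$, and its density is at most $\int(2\pi q)^{-1/2}d\nu$. Part (i) will follow once we show that

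$$
\int q^{-1/2}\,d\nu\le C/\sigma.\tag{B.8}
$$

The Brascamp–Lieb inequality [26] states that $\operatorname{Var}_\nu f\le\int\Gamma(f)\,d\nu$ for smooth $f\in L^2(\nu)$. With (B.6) and (B.7), it gives $\operatorname{Var}_\nu\sqrt q\le\sigma^2/4$. For the set $E=\{\sqrt q\ge\sigma/4\}$, (B.2) and Cauchy–Schwarz then give

$$
\frac{\sqrt3}2\,\sigma\le\int\sqrt q\,d\nu\le\frac\sigma4+\sigma\sqrt{\nu(E)} .
$$

Hence $\nu(E)\ge1/3$.

For $\delta>0$, apply Theorem B.2 to $g(s)=(e^{s/4}+\delta)^{-1}$, which satisfies $|g'|\le g/4$. The function $f=(q^{1/4}+\delta)^{-1}$ therefore has $\operatorname{Var}_\nu f\le\frac14\|f\|_{L^2(\nu)}^2$. Since $f\le2\sigma^{-1/2}$ on $E$,

$$
\sqrt{3/4}\;\|f\|_{L^2(\nu)}\le\int f\,d\nu\le2\sigma^{-1/2}+\sqrt{2/3}\;\|f\|_{L^2(\nu)} .
$$

Thus $\|f\|_{L^2(\nu)}^2\le C/\sigma$. Letting $\delta\downarrow0$ proves (B.8).

*Step 4: The acceleration.* By (B.1), the density of $(Y,V)$ is proportional to $e^{-\mathcal E}$, where

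$$
\mathcal E(y,v)=\tfrac12\langle H(y)^{-1}v,v\rangle+\tfrac12\psi(y).
$$

Define $a(y,v)=-\nabla_y\mathcal E(y,v)$. The vector $\xi=H(Y)^{-1/2}V$ is standard Gaussian and independent of $Y$. Using the first identity in (B.5),

$$
\langle a(Y,V),z\rangle=\tfrac12\langle B\xi,\xi\rangle-\tfrac12\partial_z\psi=\tfrac12\big(\langle B\xi,\xi\rangle-\operatorname{Tr}B\big)-\partial_z\psi .
$$

Given $Y$, the expression in parentheses has mean zero and variance $2\|B\|_F^2$. By (B.2) and (B.7),

$$
\mathbb E\langle a(Y,V),z\rangle^2\le\tfrac32\sigma^2.\tag{B.9}
$$

This holds for every $z$, so both $a(Y,V)$ and $V$ are square integrable.

*Step 5: The stationary process.* The Hamiltonian field $(\nabla_v\mathcal E,-\nabla_y\mathcal E)=(H^{-1}v,a)$ is divergence-free and orthogonal to $\nabla\mathcal E$. The derivative of a smooth compactly supported function along this field therefore has mean zero under the law of $(Y,V)$.

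Apply this to $\chi_N(y)F(\nabla\psi(y),v)$, where $F=F(\omega,v)\in C_c^\infty(\mathbb R^{2d})$. With $F$ and its derivatives evaluated at $(\nabla\psi(Y),V)$, we obtain

$$
\mathbb E\Big[\chi_N(Y)\big(\langle\nabla_\omega F,V\rangle+\langle\nabla_vF,a(Y,V)\rangle\big)\Big]=-\mathbb E\big[F\,\langle\nabla\chi_N(Y),H(Y)^{-1}V\rangle\big].
$$

The right side is at most $\|F\|_\infty(\int\Gamma(\chi_N)\,d\nu)^{1/2}$ in absolute value, which tends to zero by (B.4). Dominated convergence removes the cutoff on the left.

Let $\pi$ be the law of $(\nabla\psi(Y),V)$. We have verified the hypothesis of Theorem B.3 for $\pi$ and the field

$$
\mathbf b(\omega,v)=\big(v,\ a((\nabla\psi)^{-1}(\omega),v)\big),
$$

set to zero when $\omega$ is outside the interior of $K$. Neither $\pi$ nor $\mathbf b$ depends on $z$.

Let $(\omega_t,V_t)$ be the resulting curve, and take $V_0$ as the vector $V$ in the proposition. Each $\omega_t$ is uniform on $K$, and Step 3 proves (i). Finally, $\dot\omega_t=V_t$, so

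$$
\omega_t-\omega_0-tV_0=\int_0^t(t-s)\,\dot V_s\,ds .
$$

Since $(\omega_s,V_s)\sim\pi$ for every $s$, (B.9) gives

$$
\mathbb E|\langle\omega_t-\omega_0-tV_0,z\rangle|\le\frac{t^2}2\sqrt{\frac32}\;\sigma\le t^2\sigma .
$$

This proves (ii). □
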